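# Near-Optimal Regret for Contextual Dueling Bandits with One Offline Regression per Pair of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct way to model context-dependent preferences among $K$ arms is to fit a separate function to every pair of arms. If each function comes from a class of log-size $g$, the best known bound on best-response regret is $O(K^{3/2}\sqrt{gT})$, which pays for learning all the pairs. We ask whether this payment is necessary, and find three different answers. Under strong stochastic transitivity, the minimax regret is $K\sqrt{gT}$. Under the idempotent best-response condition of Saha and Schapire, it is $K^{5/4}\sqrt{gT}$ when each context has one unbeaten arm. With two unbeaten arms it is $K^{3/2}\sqrt{gT}$, the same as with no assumption. For large $T$ these rates are tight up to logarithmic factors, the second one when $g\gtrsim K\log^2K$. One efficient algorithm attains the first two rates. It uses only offline regression on single pairs, and it also applies to infinite classes.

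## 1 Introduction

In a dueling bandit, the learner offers two of $K$ arms and is told which was preferred [16]. Dudík et al. [6] let the preferences depend on a context. When the map from contexts to preference matrices lies in a known class $\mathcal M$, the problem reduces to regression. Saha and Krishnamurthy [12] obtain best-response regret $O(\sqrt{KT\log|\mathcal M|})$ from an online oracle. Saha and Schapire [13] obtain $\tilde O(K\sqrt{T\log|\mathcal M|})$ from an offline oracle. They assume *idempotent best response* (IBR): every mixed strategy has a best response that no arm beats.

IBR enters [13] as a tool for the analysis, and later work gives no sign that it makes learning easier. Without contexts, Hait et al. [8] dispense with it, and the algorithm of Zhang [17] gives the optimal regret $\tilde O(\sqrt{KT})$ for every preference matrix.

The last example in [13, Corollary 6] gives each pair of arms its own regression function. This is the preference version of one-versus-one classification [9]. It needs neither a utility nor a link function, and its regressions decouple. But the model is large. If each function lies in a class $\mathcal G$ with $\log|\mathcal G|=g$, then $\log|\mathcal M|$ can be of order $K^2g$, even under strong stochastic transitivity (SST). Table 1 shows the resulting bounds.

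| Reference | Preferences | Oracle | Regret bound | Lower bound (this paper) |
|---|---|---|---|---|
| `Double-Monster` [13] | IBR | Offline | $K^{2}\sqrt{gT}$ | $K^{3/2}\sqrt{gT}$ |
| `MinMaxDB` [12] | Arbitrary | Online | $K^{3/2}\sqrt{gT}$ | $K^{3/2}\sqrt{gT}$ |
| `Shared-Pivots` (this paper) | IBR, one unbeaten arm | Offline, per pair | $K^{5/4}\sqrt{gT}$ | $K^{5/4}\sqrt{gT}$ |
| `Shared-Pivots` (this paper) | SST | Offline, per pair | $K\sqrt{gT}$ | $K\sqrt{gT}$ |

Table 1: Regret with one function per pair, omitting logarithmic factors.

In related problems, few comparisons are known to suffice. Examples are maximum selection under SST [7], reductions from ranking and multiclass prediction to binary classification [1, 4], and active learning with a sparse label-neighborhood graph [15]. In our problem every pair may decide the winner at some context. Regression is accurate only on average over contexts, and each comparison costs regret. So we ask: *must a contextual dueling bandit pay for learning every pair, and does the structure of the preferences change the price?*

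### 1.1 Our contributions

**Theorem 1 (Main result, informal).** *For $g\gtrsim K\log^2K$ and $T\gtrsim K^4g$, the minimax regret with one function per pair is $\tilde\Theta(K^{\alpha}\sqrt{gT})$, where*

- *$\alpha=1$ under SST;*
- *$\alpha=5/4$ under IBR with one unbeaten arm;*
- *$\alpha=3/2$ under IBR with two unbeaten arms, and for arbitrary preferences.*

**(1) An algorithm that beats the class-size bound.** `Shared-Pivots` improves on the bound of [12] by a factor $\sqrt K$ in the first case and $K^{1/4}$ in the second, up to logarithms (Theorem 5). Its SST rate equals the standard bound for *reward* feedback with one function per *arm* [14]. The fitted matrices need not satisfy any constraint.

**(2) Matching lower bounds.** These hold for all algorithms, whatever oracles they use (Theorem 10). IBR therefore has statistical value for these models, and a single tie between two winners removes it.

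**Earlier ideas that we use.** The epochs follow [14, 13]. Estimating a sum from terms measured at random precisions is the precision sampling of Andoni et al. [2]. Sharing one random order across many sets is the idea of min-wise hashing [5]. Random pivots appear in [1], and our threshold rule is a region-growing argument [11]. The lower bounds use the change of measure of [3] and the second-moment method [10].

## 2 Problem Setup

**Notation.** Let $K,T\ge2$ and $[K]=\{1,\dots,K\}$. Let $\mathcal P_K$ be the set of skew-symmetric matrices in $[-1,1]^{K\times K}$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$.

**Setting.** An unknown map $M^\star:\mathcal X\to\mathcal P_K$ is fixed. In round $t$, a context $x_t$ is drawn independently from an unknown distribution $\mathcal D$. The learner draws a duel $(a_t,b_t)$ from a distribution $p_t(x_t)$ on $[K]^2$. It observes $o_t\in\{\pm1\}$ with conditional mean $M^\star(x_t)[a_t,b_t]$. The horizon $T$ is known.

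**Assumption 1 (Pairwise realizability).** *For all $a\ne b$, the function $x\mapsto M^\star(x)[a,b]$ lies in a given class $\mathcal G$.*

**Objective: Best-response regret [12, 13].** Let $\bar p_t(x)$ be the average of the two marginals of $p_t(x)$. Then

$$\text{BR-Reg}_T=\sum_{t=1}^T\mathbf E_{x\sim\mathcal D}\Big[\max_{a}\big(M^\star(x)\,\bar p_t(x)\big)_a\Big].$$

**Definition 1 (Preference classes).** *Let $M\in\mathcal P_K$. Arm $a$ is* unbeaten *if $M[a,b]\ge0$ for all $b$. It* dominates *$a'$ if $M[a,b]\ge M[a',b]$ for all $b$. We write*

- *$M\in\mathsf{SST}$ if the arms can be ordered so that each dominates all later ones;*
- *$M\in\mathsf{DOM}$ if some arm dominates all others;*
- *$M\in\mathsf{IBR}$ if, for every distribution $p$ on $[K]$, some maximizer of $(Mp)_a$ is unbeaten.*

The last condition is Assumption 3 of [13], with a pure best-response map.

**Remark 2.** A dominant arm $w$ is a best response to every $p$, and $M[w,b]\ge M[b,b]=0$. Hence $\mathsf{SST}\subseteq\mathsf{DOM}\subseteq\mathsf{IBR}$. Conversely, if an IBR matrix has only one unbeaten arm, taking $p$ to be a point mass shows that this arm is dominant. In particular, every IBR matrix without ties is in $\mathsf{DOM}$.

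For $M\in\mathsf{DOM}$, fix a dominant arm $w$ and define

$$\Delta_b=M[w,b]=\max_aM[a,b],\qquad \Delta(S)=\sum_{b\in S}\Delta_b,\qquad \rho(S)=\frac{\Delta(S)}{|S|}.$$

The regret of a distribution over duels is then the mean of $(\Delta_a+\Delta_b)/2$. For $M\in\mathsf{SST}$,

$$M[a,b]>M[a',b]\ \text{ for some } b\quad\Longrightarrow\quad\Delta_a\le\Delta_{a'},\tag{1}$$

because $a$ must dominate $a'$, and so $M[a,w]\ge M[a',w]$.

## 3 A Primer on Pairwise Regression Oracles

**Assumption 2 (Offline oracle for one pair).** *Given $v\ge0$ i.i.d. examples $(x,o)$ with $\mathbf E[o\mid x]=f(x)$ for some $f\in\mathcal G$, the oracle returns $\hat f$ with $\mathbf E(\hat f(x)-f(x))^2\le\mathcal E(v+1)$. The expectation is over the sample and a fresh $x$ from the same distribution. The known function $\mathcal E$ is nonincreasing on $(0,\infty)$, while $u\mathcal E(u)$ is nondecreasing and at least $1$.*

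For finite $\mathcal G$, least squares gives the standard rate $\mathcal E(u)=O(\log(2|\mathcal G|)/u)$.

**Definition 2 (Experiment).** *An experiment occupies $n$ rounds. Before it begins, we fix a permutation $\sigma$ of $[K]$, a default policy $\pi$, and for each context $x$ a measure $P_x$ on $[K]^2$ of total mass at most $1$.*

*At context $x$, the learner plays $(a,b)$ with probability $P_x(a,b)$ and records the outcome. With the remaining probability, it draws both arms from $\pi(x)$ and records nothing. At the end, it calls the oracle on the records of each ordered pair $a\neq b$. The results form $\widehat M(x)$, whose diagonal is set to zero.*

**Lemma 3 (Rank-weighted error).** *For an experiment, let*

$$\xi(x)=\sum_{a,b}\frac{K}{\sigma(b)}\,P_x(a,b)\big(\widehat M(x)[a,b]-M^\star(x)[a,b]\big)^2.$$

*For a fresh context $x$, we have $\mathbf E\,\xi(x)\le K(2+\log K)\,\mathcal E(n/K)$.*

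A bound on the total squared error alone would not give this inequality. It says that errors are especially small in the few columns that come first in $\sigma$.

## 4 Warm-Up: Opponents from a Shared Random Order

Different contexts have different sets of plausible arms. To benefit from Lemma 3, we make all contexts favor opponents that come early in one random order.

For a nonempty $C\subseteq[K]$ and $b\in C$, let $k(b)\in\{1,\dots,|C|\}$ be the rank of $b$ within $C$ under $\sigma$. Put $\ell=\lceil10\log_2(KT)\rceil$. Then $\ell\ge20$ and $\ell\ge2+\log K$.

**Lemma 4 (Random orders).** *Fix $C$, a nonempty $F\subseteq C$, and the gaps $\Delta_b\ge0$. If $\sigma$ is uniformly random, then:*

*(a) with probability at least $1-Ke^{1-\ell}$, every $b\in C$ has $\sigma(b)\le\ell Kk(b)/|C|$;*

*(b) with probability at least $1-e^{1-\ell}$, $\ \max_{b\in F}\Delta_b/k(b)\ge\Delta(F)/(\ell|C|)$;*

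*(c) $\mathbf E\sum_{b\in C}\Delta_b/k(b)\le\ell\rho(C)$.*

By (b), a large mean gap is detected even if the $k$-th opponent is measured $k$ times less accurately than the first. This suggests the following design, in which $r$ is a target regret per round.

**Definition 3 (Probe).** *For nonempty $R,C\subseteq[K]$ and $\theta\ge r$, $\mathsf{Probe}(R,C,\theta)$ is the measure*

$$P(a,b)=\frac{r}{\ell\,\theta\,|R|\,k(b)},\qquad a\in R,\ b\in C.$$

Its total mass is at most $r/\theta$. The arguments $R,C,\theta$ may depend on the context, while $\sigma$ does not. Lemmas 3 and 4 are proved in Appendix A.

## 5 Main Algorithm: Elimination with Shared Pivots

**`Shared-Pivots`: Key Algorithmic Ideas.** Within an epoch, each context has nested sets $[K]=S_0\supseteq S_1\supseteq\cdots$. Stage $j$ aims to halve the total gap of $S_j$. An opponent that some arm clearly beats is called a *pivot*, and only arms that beat every pivot are kept. With accurate estimates, a dominant arm always survives.

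At some contexts the estimates will be poor and the dominant arm will be lost. Three tests limit the damage:

- An *audit* lets discarded arms challenge the survivors.
- An *appeal* repeats, at a higher rate, the comparisons that removed an arm.
- A *recheck* confirms that the survivors still beat the earlier pivots.

A context that fails a test takes no part in the remaining stages of the epoch.

Suppressing the context, set $\Gamma=68\ell^2$ and

$$D_j=K2^{-j},\quad m_j=|S_j|,\quad \tau_j=\frac{D_j}{m_j},\quad \tau_{ij}=\max\{\tau_i,\tau_j\},\quad \underline\tau_j=\min_{i\le j}\tau_i,\quad \beta_j=\frac{\underline\tau_j}{\Gamma^2}.$$

Here $D_j$ is the intended bound on $\Delta(S_j)$, and $\tau_j$ is the intended bound on $\rho(S_j)$.

**Definition 4 (Audit).** *In stage $j$, $\mathsf{Audit}(R,C,\theta,\tau)$ runs $\mathsf{Probe}(R,C,\theta)$ in $\ell$ experiments, each with a fresh uniform permutation. It passes if, in at least one of them,*

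$$\widehat M[a,b]\le k(b)\Big(2\ell\tau+\sqrt{\beta_j\theta|R|/|C|}\Big)\qquad\text{for all }a\in R,\ b\in C.$$

---

**Algorithm 1** `Shared-Pivots`

**Input:** $\kappa\in\{1,\sqrt K\}$. The first default policy is uniform.

In epoch $s=1,2,\dots$, set $n=2^s$, $\ r=\min\{1,\sqrt{\kappa K\mathcal E(n/K)}\}$ and $S_0=[K]$. Run stages $j=0,\dots,\lceil\log_2T\rceil-1$. A context *enters* stage $j$ if its set $S_j$ is defined and $\tau_j>r$. Other contexts have $P_x=0$ throughout the stage. At an entering context, the stage has four steps.

1. **Eliminate.** Draw a fresh uniform $\sigma_j$, with ranks $k_j$ in $S_j$. Run $\mathsf{Probe}(S_j,S_j,\tau_j)$ and call the estimate $\widehat M_j$. For $b\in S_j$, let $\epsilon_b=k_j(b)\tau_j/\Gamma$. Call $b$ a *pivot* if $\max_{a\in S_j}\widehat M_j[a,b]\ge16\ell\epsilon_b$. Start with $U=S_j$, and for each pivot $b$ in turn:
   - write $U(h)=\{a\in U:\widehat M_j[a,b]<h\epsilon_b\}$;
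   - take the least $h_b\in\{8,16,\dots,8\ell\}$ with $|U(h_b)|\le2|U(h_b-8)|$;
   - set $B_b=U(h_b)$, call $U(h_b-8)$ its *core*, and remove $B_b$ from $U$.

   Require that $U$ is nonempty at the end.

2. **Audit.** For each $i\le j$, run $\mathsf{Audit}(S_i,S_j,\tau_{ij},\tau_j)$ and require that it passes.

3. **Appeal.** With the permutation $\sigma_j$, run the experiment
$$P(a,b)=\frac{r}{\ell\,\tau_j\max\{m_j,\ k_j(b)|B_b|\}},\qquad b\text{ a pivot},\ a\in B_b.$$
Require $\widehat M[a,b]\le\widehat M_j[a,b]+2\epsilon_b$ on these pairs. Then, for each nonempty $B_b$, put $\theta_b=D_j/|B_b|$ and require that $\mathsf{Audit}(B_b,B_b,\theta_b,\theta_b)$ passes. These audits share the same $\ell$ experiments, with their measures added.

4. **Recheck.** For each $i<j$, run $\mathsf{Probe}(S_j,S_i,\tau_{ij})$ with the old permutation $\sigma_i$. For each pivot $b$ of stage $i$, using that stage's $h_b$ and $\epsilon_b$, require
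$$\min_{a\in S_j}\widehat M[a,b]\ge(h_b-2)\epsilon_b,\qquad\max_{a\in S_j}\widehat M[a,b]\ge(16\ell-2)\epsilon_b.$$

If every requirement holds, set $S_{j+1}=U$. Otherwise $S_{j+1}$ is undefined.

The next epoch's default policy is uniform on a defined set $S_i$ with the smallest $\tau_i$.

---

The threshold $h_b$ exists, since otherwise $|U(8\ell)|\ge2^{\ell-1}>K$. The sets $B_b$ are disjoint, so each measure in Step 3 has mass at most $r/\tau_j<1$. Stage $j$ has $(j+2)(\ell+1)$ experiments, so an epoch has at most $\ell^3$.

All contexts follow the same schedule of experiments. The sets at a new context are computed from the stored estimates.

### 5.1 Performance Guarantees of Algorithm 1

**Theorem 5 (Regret of Algorithm 1).** *Let Assumptions 1 and 2 hold. Suppose that either $\kappa=1$ and $M^\star(x)\in\mathsf{SST}$ for all $x$, or $\kappa=\sqrt K$ and $M^\star(x)\in\mathsf{DOM}$ for all $x$. Then*

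$$\mathbf E\,\text{BR-Reg}_T=\tilde O\Big(T\sqrt{\kappa K\,\mathcal E(T/K)}\Big).$$

*The algorithm makes $O(\ell^4)$ oracle calls per pair. Each round takes $\tilde O(K^2)$ arithmetic operations and evaluations of fitted functions.*

**Corollary 6 (Special function classes).** *In the setting of Theorem 5:*

- *If $\log(2|\mathcal G|)\le g$, the regret is $\tilde O(K\sqrt{gT})$ for $\mathsf{SST}$ and $\tilde O(K^{5/4}\sqrt{gT})$ for $\mathsf{DOM}$.*
- *If $\mathcal E(u)=O(u^{-\eta})$ for $u\ge1$, where $0<\eta\le1$, and $T\ge K$, the regret is $\tilde O(\sqrt\kappa\,K^{(1+\eta)/2}T^{1-\eta/2})$.*

## 6 Regret Analysis of `Shared-Pivots`: Proof of Theorem 5

Fix an epoch with $r<1$. If the horizon cuts it short, imagine that it is completed. Let $x\sim\mathcal D$ be independent of the run, and write $M=M^\star(x)$. We summarize the errors at $x$ by

$$\beta=\frac{\ell^2}{r}\sum_{\text{experiments of the epoch}}\xi(x).$$

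The algorithm does not know $\beta$.

**Definition 5 (Good event).** *The good event at $x$ consists of the following statements.*

- *For each permutation and each column set $C$ used with it, the conclusion of Lemma 4(a) holds. The conclusion of Lemma 4(b) holds for $F=C$ and for every $F_a=\{b\in C:M[a,b]\le0\}$ with $a\in C$.*
- *Each audit has a repetition in which $\max_{b\in C}\Delta_b/k(b)\le2\ell\rho(C)$.*

### 6.1 Relating Estimates to True Preferences

**Lemma 7.** *We have $\mathbf E\beta\le\ell^6r/\kappa$, and the good event has probability at least $1-1/T$. On that event:*

*(a) In $\mathsf{Probe}(R,C,\theta)$, each entry $(a,b)\in R\times C$ has error at most $k(b)\sqrt{\beta\theta|R|/|C|}$.*

*(b) In the appeal of stage $j$, each pivot $b$ satisfies*

$$\sum_{a\in B_b}(\widehat M[a,b]-M[a,b])^2\le\beta\nu_b,\qquad \nu_b=k_j(b)\tau_j\max\Big\{1,\frac{k_j(b)|B_b|}{m_j}\Big\}.$$

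*(c) In stage $j$, $\mathsf{Audit}(R,C,\theta,\tau)$ passes if $\beta\le\beta_j$ and $\rho(C)\le\tau$.*

*(d) If that audit passes, $\beta\ge\beta_j$ and $w\in R$, then $\rho(C)\le2\ell^2\tau+2\ell\sqrt{\beta\theta|R|/|C|}$.*

### 6.2 The Recursion: Progress with Small Errors, Bounded Damage with Large Ones

**Lemma 8 (Progress).** *On the good event, suppose that $x$ enters stage $j$.*

*(a) If $w\in S_j$ and $\beta\le\tau_j/\Gamma^2$, then Step 1 does not remove $w$.*

*(b) If $\beta\le\beta_j$, then $S_{j+1}$ is defined, contains $w$, and satisfies $\Delta(S_{j+1})\le D_{j+1}$.*

**Lemma 9 (Bounded damage).** *Let $\Lambda=24\ell^2\Gamma^2$. On the good event, whenever $S_{j+1}$ is defined,*

$$\Delta(S_{j+1})\le\Lambda D_{j+1}\big(1+\kappa\beta/\underline\tau_j\big).$$

Lemma 9 is the main step, and the only one that distinguishes $\mathsf{SST}$ from $\mathsf{DOM}$. It holds even after $w$ has been removed. Its bound is linear in $\beta$, so it can be averaged over contexts.

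Up to logarithms, the regret per round is then $r+\kappa K\mathcal E(n/K)/r$. Our choice of $r$ balances these two terms. Complete proofs are in Appendix B.

## 7 Lower Bounds

**Theorem 10.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge36$, $g\ge C_0\log^2K$ and $T\ge C_0K^4g$. In each case below, there are $\mathcal D$ and $\mathcal G$ with $\log|\mathcal G|\le g$ such that every learner, even knowing both, has at least the stated expected regret on some $M^\star$ that satisfies Assumption 1.*

*(i) Regret $c_0K\sqrt{gT}$, with every $M^\star(x)$ in $\mathsf{SST}$.*

*(ii) Regret $c_0K^{5/4}\sqrt{gT/\log K}$, provided $g\ge C_0K\log^2K$, with every $M^\star(x)$ in $\mathsf{IBR}$ and having one unbeaten arm.*

*(iii) Regret $c_0K^{3/2}\sqrt{gT/\log K}$, with every $M^\star(x)$ in $\mathsf{IBR}$ and having two unbeaten arms.*

The construction for (ii) explains the exponent $5/4$. Each context has a known champion, which usually beats every arm by $r$. On about a $1/\sqrt K$ fraction of contexts, a hidden arm either beats the champion or loses to it by about $\sqrt Kr$. The sign is a hidden parity of the context, which makes this large margin hard to detect. Trusting the champion costs order $r$ per round, and so does avoiding it. The proofs are in Appendix C.

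Theorem 1 follows from Remark 2, Corollary 6, Theorem 10 and one earlier result. For any finite realizable class $\mathcal M$, [12] gives regret $O(\sqrt{KT\log|\mathcal M|})$ once $T$ exceeds a constant multiple of $K\log|\mathcal M|$. Here $\log|\mathcal M|\le K^2g$, which gives the upper bound for $\alpha=3/2$.

## 8 Perspectives

When each pair has its own function, the size of the model class does not determine the regret. Under SST, the $K^2$ preference functions cost as little as $K$ reward functions. A dominant arm recovers half of that saving in the exponent. IBR with a tie recovers none of it.

**Future Work.** For $\mathsf{DOM}$ with $g\ll K$, we only place the exponent between $1$ and $5/4$. Our upper bounds hold in expectation and contain a large power of $\log(KT)$, which we have not optimized. A high-probability bound and a simpler SST algorithm would both be useful.

# Supplementary Material

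## A Appendix for Sections 3 and 4

### A.1 Proof of Lemma 3

Condition on the history before the experiment. Fix $a\ne b$ with $\mu_{ab}=\mathbf E_xP_x(a,b)>0$. The number $v$ of records for this pair is binomial with parameters $n$ and $\mu_{ab}$. Given $v$, the records are i.i.d., and their contexts have density $P_x(a,b)/\mu_{ab}$ with respect to $\mathcal D$.

The monotonicity conditions give $\mathcal E(v+1)\le\big(1+\frac{n/K}{v+1}\big)\mathcal E(n/K)$. Also $\mathbf E\frac1{v+1}\le\frac1{n\mu_{ab}}$. Therefore

$$\mathbf E\Big[P_x(a,b)\big(\widehat M(x)[a,b]-M^\star(x)[a,b]\big)^2\Big]\le\mu_{ab}\,\mathbf E\,\mathcal E(v+1)\le\Big(\mu_{ab}+\frac1K\Big)\mathcal E(n/K).$$

Multiply by $K/\sigma(b)$ and sum, using $\sum_{a,b}\mu_{ab}\le1$ and $\sum_b1/\sigma(b)\le1+\log K$. ∎

### A.2 Proof of Lemma 4

Let $m=|C|$.

(a) If the conclusion fails, some $v=\lfloor\ell K/m\rfloor$ consecutive positions contain no member of $C$. For a fixed window this has probability at most $(1-m/K)^v\le e^{1-\ell}$. There are at most $K$ windows.

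(b) We may assume $\Delta(F)>0$. Let $n_b=\lfloor\ell m\Delta_b/\Delta(F)\rfloor$, so that $\sum_{b\in F}n_b\ge(\ell-1)m$. Failure requires $k(b)>n_b$ for every $b\in F$.

Reveal these ranks in decreasing order of $n_b$. If all earlier ranks exceed their thresholds, the first $\min\{n_b,m\}$ ranks are still free when $b$ is reached. So $k(b)>n_b$ has conditional probability at most $\max\{0,1-n_b/m\}$. The product of these bounds is at most $e^{1-\ell}$.

(c) Each $k(b)$ is uniform on $[m]$, so $\mathbf E[1/k(b)]\le\ell/m$. ∎

## B Appendix for Section 6

### B.1 Proof of Lemma 7

An epoch has at most $\ell^3$ experiments. Lemma 3 gives

$$\mathbf E\beta\le\ell^6K\mathcal E(n/K)/r=\ell^6r/\kappa.$$

At $x$, each permutation is used with at most $K$ column sets. Each of them is determined before that permutation is drawn. This includes the reuse of $\sigma_i$ in appeals and rechecks, where the column set is always $S_i$. So Lemma 4 applies conditionally on the past.

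By Lemma 4(c) and Markov's inequality, an audit violates the last condition of Definition 5 with probability at most $2^{-\ell}$. The total failure probability is at most

$$\ell^3K\big((2K+1)e^{1-\ell}+2^{-\ell}\big)\le8\ell^3K^22^{-\ell}\le1/T.$$

The last step uses $8\ell^3\le2^{4\ell/5}$ for $\ell\ge20$, and $2^{\ell/5}\ge(KT)^2$.

On the good event, $K/\sigma(b)\ge|C|/(\ell k(b))$. Hence every experiment and each of its column sets satisfy

$$\sum_a\sum_{b\in C}\frac{\ell|C|}{r\,k(b)}P(a,b)\big(\widehat M[a,b]-M[a,b]\big)^2\le\beta.$$

Substituting the two designs gives (a) and (b).

For (c), take the repetition supplied by Definition 5. There $M[a,b]\le\Delta_b\le2\ell\tau k(b)$, and (a) bounds the error.

For (d), take a repetition that passes. Row $w$ and part (a) give

$$\max_{b\in C}\Delta_b/k(b)\le2\ell\tau+2\sqrt{\beta\theta|R|/|C|}.$$

The left side is at least $\rho(C)/\ell$ on the good event. ∎

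### B.2 Proof of Lemma 8

(a) By Lemma 7(a), the errors of $\widehat M_j$ in column $b$ are at most $\epsilon_b$. If $b$ is a pivot, dominance gives $M[w,b]\ge(16\ell-1)\epsilon_b$. Hence $\widehat M_j[w,b]\ge(16\ell-2)\epsilon_b\ge h_b\epsilon_b$, and $w$ is kept.

(b) We use induction on $j$. Since $\beta_j$ is nonincreasing in $j$, we may assume $w\in S_j$ and $\Delta(S_j)\le D_j$. Both hold at $j=0$. Each requirement is met:

- The final set $U$ contains $w$, by (a).
- All audits pass by Lemma 7(c), since $\rho(S_j)\le\tau_j$ and $\rho(B_b)\le\theta_b$.
- We have $\nu_b\le k_j(b)^2\tau_j$, so the appeal errors are at most $\epsilon_b$. The two estimates therefore differ by at most $2\epsilon_b$.
- For $i<j$ we have $\tau_{ij}m_j\le\tau_im_i$. So the recheck errors, like those of $\widehat M_i$, are at most the stage-$i$ value of $\epsilon_b$. For a pivot $b$ of stage $i$, every $a\in S_j$ has $M[a,b]\ge(h_b-1)\epsilon_b$, and $M[w,b]\ge(16\ell-1)\epsilon_b$. Both recheck inequalities follow.

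It remains to bound $\Delta(U)$. Let $a\in U$ and $b\in F_a=\{b\in S_j:M[a,b]\le0\}$. Then $\widehat M_j[a,b]\le\epsilon_b$. Since $a$ survived, $b$ is not a pivot, and so $\Delta_b\le\widehat M_j[w,b]+\epsilon_b\le17\ell\epsilon_b$. The good event now gives

$$\Delta(F_a)\le\ell m_j\cdot17\ell\tau_j/\Gamma=D_j/4.$$

By skew-symmetry, any $a,b\in U$ satisfy $b\in F_a$ or $a\in F_b$. Thus

$$\Delta(U)^2\le2\sum_{a\in U}\Delta_a\,\Delta(F_a)\le\Delta(U)\,D_j/2,$$

and $\Delta(U)\le D_{j+1}$. ∎

### B.3 Proof of Lemma 9

By Lemma 8(b), we may assume $\beta>\beta_j$. Put $\beta'=\beta\tau_j/\underline\tau_j$. Since $S_{j+1}\subseteq S_j$ and $D_{j+1}=D_j/2$, it suffices to prove

$$\rho(S_j)\le12\ell^2\Gamma^2(\tau_j+\kappa\beta').\tag{2}$$

Let $i\le j$ be the largest index with $w\in S_i$. Note that $\beta\le\beta\tau_{ij}/\tau_i\le\beta'$. Every requirement up to stage $j$ was met, so Lemma 7(d) gives

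$$\rho(S_j)\le2\ell^2\tau_j+2\ell Q,\qquad Q=\sqrt{\beta\tau_{ij}m_i/m_j}.\tag{3}$$

If $i=j$, then $Q\le\tau_j+\beta$ and (2) follows. So assume $i<j$. Stage $i$ removed $w$, and Lemma 8(a) yields

$$\tau_i<\Gamma^2\beta.\tag{4}$$

**A dominant arm ($\kappa=\sqrt K$).** By (4), $\beta\tau_{ij}\le\tau_i\beta'\le\Gamma^2\beta'^2$. Also $m_i/m_j\le K$. Hence $Q\le\sqrt K\,\Gamma\beta'$, and (3) gives (2).

**SST ($\kappa=1$).** If $4\Gamma^2\beta\tau_{ij}m_j\ge\tau_i^2m_i$, then $Q\le2\Gamma\beta\tau_{ij}/\tau_i\le2\Gamma\beta'$, and (3) again gives (2). So assume

$$4\Gamma^2\beta\tau_{ij}m_j<\tau_i^2m_i.\tag{5}$$

In particular, $4\Gamma^2\beta<D_i$.

Let $b$ be the pivot of stage $i$ that removed $w$. Write $B=B_b$, $k=k_i(b)$, $h=h_b$ and $\epsilon=k\tau_i/\Gamma$. By (5) and Lemma 7(a), the stage-$j$ recheck has errors at most $\epsilon$ in column $b$. It passed, so

$$M[a,b]\ge(h-3)\epsilon>0\quad\text{for all }a\in S_j,\qquad\Delta_b\ge(16\ell-3)\epsilon.\tag{6}$$

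The appeal of stage $i$ also passed. Its estimate of $M[w,b]=\Delta_b$ was therefore at most $(h+2)\epsilon\le(8\ell+2)\epsilon\le\frac23\Delta_b$. Lemma 7(b) gives

$$\Delta_b^2\le9\beta\nu_b.\tag{7}$$

*Case 1: $k|B|\le m_i$.* Then $\nu_b=\Gamma\epsilon\le\Gamma\Delta_b/9$, and (7) gives $\Delta_b\le\Gamma\beta$. By (6), every $a\in S_j$ has $M[a,b]>M[b,b]$. So $\Delta_a\le\Delta_b$ by (1), and (2) follows.

*Case 2: $k|B|>m_i$.* Then $\nu_b=\Gamma^2\epsilon^2/\theta_b$, where $\theta_b=D_i/|B|$. Since $\Delta_b\ge3\epsilon$, (7) gives $\theta_b\le\Gamma^2\beta$. We have $w\in B$, and $\beta>\beta_i$ by (4). Lemma 7(d), applied to the audit of $B$, gives

$$\rho(B)\le2\ell^2\theta_b+2\ell\sqrt{\beta\theta_b}\le3\ell^2\Gamma^2\beta.$$

By Lemma 7(b), the number of arms in $B$ whose appeal error exceeds $\epsilon$ is at most

$$\beta\nu_b/\epsilon^2=\Gamma^2\beta|B|/D_i\le|B|/4.$$

The core contains at least half of $B$. So at least $|B|/4$ core arms $a'$ have appeal error at most $\epsilon$, and each of them satisfies

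$$M[a',b]\le\widehat M_i[a',b]+3\epsilon<(h-5)\epsilon.$$

By (6) and (1), every $a\in S_j$ has $\Delta_a\le\Delta_{a'}$ for all these $a'$. Therefore $\rho(S_j)\le4\rho(B)\le12\ell^2\Gamma^2\beta$, which proves (2). ∎

### B.4 Proof of Theorem 5

Every epoch that starts has $n\le T$. If $r<1$, then $u\mathcal E(u)\ge1$ gives $r\ge K/\sqrt n\ge K/T$. We first bound two costs for such an epoch.

**The next default policy.** Work on the good event, and let $S_i$ be the selected set.

If a requirement failed in stage $j$, Lemma 8(b) gives $\tau_i\le\underline\tau_j<\Gamma^2\beta$. If none failed, some defined set $S_j$ has $\tau_j\le r$, because $D_{\lceil\log_2T\rceil}\le K/T\le r$. In both cases $\tau_i\le r+\Gamma^2\beta$.

For $i\ge1$ we have $\tau_i\le\underline\tau_{i-1}$, so Lemma 9 gives

$$\rho(S_i)\le\Lambda(\tau_i+\kappa\beta)\le\Lambda\big(r+(\Gamma^2+\kappa)\beta\big).$$

This also holds for $i=0$, since $\tau_0=1$. Off the good event, $\rho(S_i)\le1$. Lemma 7 now gives $\mathbf E\rho(S_i)=O(\ell^{16}r)$.

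**The recorded duels.** Let $\gamma_i=r\rho(S_i)/\tau_i$ if $x$ enters stage $i$, and $\gamma_i=0$ otherwise. Always $\gamma_i\le1$. On the good event, Lemma 9 gives $\gamma_i\le\Lambda(r+\kappa\beta)$, because $\tau_{i'}>r$ for every stage $i'$ that $x$ enters. Hence $\mathbf E\gamma_i=O(\ell^{12}r)$.

Consider a probe with rows $S_i$ and columns $S_j$, for either order of $i$ and $j$. Its rows contribute $\sum_{a,b}P(a,b)\Delta_a\le\gamma_i$. Its columns contribute

$$\sum_{a,b}P(a,b)\Delta_b\le\mathbf 1\{x\text{ enters stage }j\}\,\frac{r}{\ell\tau_j}\sum_{b\in S_j}\frac{\Delta_b}{k(b)}.$$

On the right, everything except the ranks is determined before the permutation is drawn. By Lemma 4(c), the expectation is at most $\mathbf E\gamma_j$.

In the appeal of stage $j$, each row has mass at most $r/D_j$, and column $b$ has mass at most $r/(\ell\tau_jk_j(b))$. So the same two bounds apply. In the audits of the sets $B_b$, the rows contribute at most $\sum_br\Delta(B_b)/D_j\le\gamma_j$. By Lemma 4(c), the columns obey the same bound in expectation.

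**Summing over epochs.** Write $r_s$ for the value of $r$ in epoch $s$. The bounds above are trivial when $r_s=1$. So each round of an epoch $s\ge2$ has expected regret $O(\ell^{16}(r_s+r_{s-1}))$. Epoch $s$ has at most $\ell^32^s$ rounds.

Since $u\mathcal E(u)$ is nondecreasing, $r_s^2\le\kappa KT\mathcal E(T/K)/2^s$. Summing over $2^s\le T$, and charging $2\ell^3$ to the first epoch,

$$\mathbf E\,\text{BR-Reg}_T=O\Big(\ell^{19}\,T\sqrt{\kappa K\mathcal E(T/K)}\Big).$$

There are at most $\ell$ epochs, and so at most $\ell^4$ experiments. A round needs only the estimates of the current and previous epochs at its context. The computational claims follow. ∎

## C Appendix for Section 7: Proof of Theorem 10

### C.1 Common setup

A context consists of a *cell* $z$, uniform among $N$ cells. In part (ii) it also has an independent coordinate $y$. We draw the preferences of different cells independently.

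The expected regret is the sum over $t$ of the average over $z$ of the expected regret of $\bar p_t$ in cell $z$. It therefore suffices to bound this last quantity for fixed $t$, fixed $z$, and fixed preferences in all other cells.

Histories include the learner's internal randomness. Let $\mathbb P_0$ be the law of the history when cell $z$ has a specified *reference matrix*. Let $\mathbb P$ be its law when that matrix is changed by at most $\delta$ per entry, with all entries in $[-\frac12,\frac12]$. Let $\bar n$ be the $\mathbb P_0$-expected number of duels in cell $z$ on the changed pairs. Each such duel contributes at most $\frac43\delta^2$ to the KL divergence. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(\mathbb P_0,\mathbb P)\le\delta\sqrt{\bar n}.\tag{8}$$

By Jensen's inequality, (8) still holds when the left side and $\bar n$ are both averaged over alternatives.

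In parts (ii) and (iii), $V=\lceil K/2\rceil$ arms are *candidates*. The cells are split into at most $K$ groups, and a cell may have one *hidden* candidate. For each group and candidate, the number of cells of that group in which the candidate is hidden will be binomial with mean $q\ge\log_2K$.

Call an instance *admissible* if all these numbers are at most $6q$. By a Chernoff bound, admissibility fails with probability at most $K^22^{-6q}\le K^{-4}$. We take $\mathcal G$ to be the set of entry functions of admissible instances. A learner maps histories to distributions, so it can also be run on the inadmissible ones.

For counting, we use that a set of size $q\lambda$, with $\lambda\ge6$, has at most $\lambda^{6q}$ subsets of size at most $6q$. For $C_0$ large, the hypotheses ensure that $q\ge\log_2K$ and that all entries below lie in $[-\frac12,\frac12]$.

### C.2 Part (i): SST

Let $q=\lfloor g/2\rfloor$. Give each unordered pair of arms $q$ cells, so that $N=q\binom K2$. Set $r=\frac14\sqrt{N/T}$.

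In a cell of $\{a,b\}$, both $a$ and $b$ beat every other arm by $r$, and the other arms tie. One of $a,b$, chosen uniformly, beats the other by $r$. This matrix is in $\mathsf{SST}$. An entry function is determined by its pair and $q$ signs. So the set $\mathcal G$ of entry functions has $|\mathcal G|\le K^22^q\le e^g$.

The regret in the cell is $r(1-\bar p_t(w))$, where $w$ is the winner. In the reference matrix, let $a$ and $b$ tie. Under $\mathbb P_0$, the quantity $1-\bar p_t(w)$ averages to at least $1/2$ over the two choices of $w$. By (8), the total variation distance is at most $1/4$. The mean total regret is therefore at least $rT/4=\Omega(K\sqrt{gT})$. ∎

### C.3 Part (ii): one unbeaten arm

**Construction.** Let $q=\lfloor g/(20K\log K)\rfloor$ and $f=\lceil\sqrt K\rceil$. Each of the $\lfloor K/2\rfloor$ non-candidates is the *champion* of a group of $qVf$ cells. The coordinate $y$ is uniform on $\{0,1\}^K$. Set

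$$r=\tfrac1{32}\sqrt{NV/T},\qquad H=fr,\qquad\chi_u(y)=(-1)^{\langle u,y\rangle}.$$

In the reference matrix of a cell, its champion $a^\circ$ beats every other arm by $r$, and the other arms tie.

A cell keeps this matrix with probability $1-1/f$. Otherwise we draw a hidden candidate $c$ and a vector $u\in\{0,1\}^K$, both uniformly. Then $c$ beats every arm outside $\{c,a^\circ\}$ by $r$, and $M[c,a^\circ]=H\chi_u(y)$. The winner of the duel between $c$ and $a^\circ$ is dominant and is the only unbeaten arm. In the reference matrix, the same is true of $a^\circ$.

An entry function is determined by its pair, by the cells where one of its two arms is hidden, and by at most $6q$ vectors $u$. The vectors matter only for a candidate and a champion, and only within that champion's group. Since $Vf\le K^2$,

$$|\mathcal G|\le K^2\,(K^2)^{6qK}\,2^{6qK}\le e^g.$$

**The small margins are hard to detect.** Let $\mathbb P_c$ be the law when cell $z$ has hidden candidate $c$, but with $M[c,a^\circ]=0$. This matrix differs from the reference by at most $r$, and only on duels involving $c$.

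Averaged over $c$, the $\mathbb P_0$-expected number of such duels in cell $z$ is at most $2T/(NV)=2^{-9}/r^2$. By (8), $\mathrm{TV}(\mathbb P_0,\mathbb P_c)$ averages to at most $1/16$.

Let $n_0=1/(16r^2)$. Let $G$ be the event that, before round $t$, there are at most $n_0$ duels between $c$ and $a^\circ$ in cell $z$. By Markov's inequality, the $\mathbb P_0$-probability that $G$ fails averages to at most $1/32$.

**The large margin is hard to detect.** Call the first $\lfloor n_0\rfloor$ duels between $c$ and $a^\circ$ in cell $z$ *counted*. Orient their outcomes so that $o_s=1$ means that $c$ wins. Under $\mathbb P_c$, these outcomes are conditionally fair. Define

$$Z_t^u=\prod_{s<t\text{ counted}}\big(1+H\chi_u(y_s)o_s\big),\qquad Z_t=2^{-K}\sum_uZ_t^u,\qquad W_t(y)=2^{-K}\sum_uZ_t^u\chi_u(y).$$

On $G$, the variable $Z_t^u$ is the likelihood ratio of the history under $(c,u)$ to its law under $\mathbb P_c$.

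Divide $(Z_t^u)^2$ by a factor $1+H^2$ for each counted duel so far. The result is a $\mathbb P_c$-martingale of mean one. Since $f^2\le4K$, it follows that

$$\mathbf E_c(Z_t^u)^2\le(1+H^2)^{n_0}\le e^{K/4}.$$

The functions $\chi_u$ are orthonormal, so

$$\mathbf E_c\mathbf E_yW_t(y)^2=4^{-K}\sum_u\mathbf E_c(Z_t^u)^2\le2^{-K}e^{K/4}\le e^{-K/3}.$$

The martingale $Z$ starts at $1$. It changes by $Ho_sW_s(y_s)$ at a counted duel, and otherwise stays fixed. Cell $z$ occurs with probability $1/N$, and $y_s$ is independent of the past. Hence

$$\mathbf E_c(Z_t-1)^2\le H^2(T/N)\,e^{-K/3}\le K^2e^{-K/3}.$$

**Regret.** Let $\phi(y)$ be the mass that $\bar p_t(z,y)$ puts on $a^\circ$, and let $\bar\phi=\mathbf E_0\mathbf E_y\phi(y)$. Under the reference matrix, the expected regret in the cell is $r(1-\bar\phi)$.

With a hidden candidate, the regret is at least $H\phi(y)(1+\chi_u(y))/2$. Averaging over $u$, its expectation is at least

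$$\frac H2\,\mathbf E_c\mathbf E_y\big[\mathbf 1_G\,\phi(y)\,(Z_t+W_t(y))\big]\ \ge\ \frac H2\Big(\mathbf E_c\mathbf E_y[\mathbf 1_G\,\phi(y)]-(K+1)e^{-K/6}\Big).$$

For $K\ge36$, we have $(K+1)e^{-K/6}\le1/8$. Averaging over $c$ and passing to $\mathbb P_0$, the right side is at least $\frac H2(\bar\phi-\frac14)$. The mean regret in the cell is therefore at least

$$\Big(1-\frac1f\Big)r(1-\bar\phi)+\frac r2\Big(\bar\phi-\frac14\Big)\ge\frac{3r}8.$$

Inadmissible instances contribute at most $HK^{-4}\le r/8$ per round. So some admissible instance has regret at least

$$rT/4=\Omega\big(\sqrt{qK^{7/2}T}\big)=\Omega\big(K^{5/4}\sqrt{gT/\log K}\big).\qquad∎$$

### C.4 Part (iii): two unbeaten arms

**Construction.** Let $q=\lfloor g/(14\log K)\rfloor$. Form $\lfloor K/4\rfloor$ disjoint pairs of non-candidates. Each pair serves as the two *champions* of a group of $qV$ cells. Set $r=\frac18\sqrt{NV/T}$.

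In the reference matrix of a cell, its two champions beat every other arm by $r$, and all other duels are ties. In the actual matrix, we label the champions $a^+,a^-$ in uniformly random order and draw a uniform hidden candidate $c$. We change two duels, setting

$$M[c,a^+]=0,\qquad M[c,a^-]=r.$$

The unbeaten arms are $a^+$ and $c$. Arm $a^+$ dominates every arm except $c$, so the matrix is in $\mathsf{IBR}$.

In an admissible instance, an entry function differs from its reference value in at most $6q$ cells of one group. In each such cell it has two possible values. Hence $|\mathcal G|\le K^2(2V)^{6q}\le e^g$.

**Regret.** Averaging the rows of $a^+$ and $c$ shows that the regret in the cell is at least

$$\frac r2\big(1-\bar p_t(a^+)-\bar p_t(c)\big).$$

Under $\mathbb P_0$, the bracket averages to at least $1/2$ over the hidden choices. Apply (8) with $\delta=2r$ and average $\bar n\le T/(NV)$. The average total variation distance is at most $1/4$, so the mean regret is at least $r/8$ per round.

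Inadmissible instances contribute at most $rK^{-4}$ per round. So some admissible instance has regret at least

$$rT/9=\Omega\big(\sqrt{qK^3T}\big)=\Omega\big(K^{3/2}\sqrt{gT/\log K}\big).\qquad∎$$
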